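# Minimax Gap-Dependent Regret for Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhou and Gu showed that reinforcement learning with linear function approximation has regret logarithmic in the number of episodes $K$ when the minimal sub-optimality gap $\Delta$ is positive. For linear MDPs of dimension $d$ and horizon $H$, the best known bounds are $O((d^2H^3/\Delta+d^6H^5)\log^3(dHK))$ and $\Omega(dH^3\log K/\Delta)$. We close the gap between them. For small $\Delta$ and for $K$ beyond a polynomial threshold, the minimax expected regret of both linear MDPs and linear mixture MDPs is
$$\tilde\Theta\big(dH^3(d+\log K)/\Delta\big),$$
where $\tilde\Theta$ hides logarithms of $d$, $H$ and $1/\Delta$, but no function of $K$. The upper bound has no lower-order term and needs no knowledge of $\Delta$. Over a wide range of parameters, we also determine the coefficient of $\log K$ up to an absolute constant: it is $dH^3\log(H/\Delta)/\Delta$. These algorithms are not computationally efficient. For linear MDPs, we give a polynomial-time variant that uses a lower bound on $\Delta$ and pays an additive $\tilde O(d^4H^4)$.

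## 1 Introduction

Reinforcement learning (RL) in large state spaces depends on function approximation, and the linear case is where its statistical cost is best understood. Two models are standard. In a *linear MDP* (Jin et al., 2020), action-value functions are linear in known features and can be learned by model-free methods. In a *linear mixture MDP* (Ayoub et al., 2020), the transition kernel is a linear combination of known kernels and can be learned by model-based methods. In both models, the worst-case regret is $d\sqrt{H^3K}$ up to logarithms and lower-order terms (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

Much smaller regret is possible when every sub-optimal action loses at least $\Delta$. With $T=KH$, He et al. (2021a) proved the bounds $\tilde O(d^3H^5\log T/\Delta)$ for linear MDPs and $\tilde O(d^2H^5\log^3T/\Delta)$ for linear mixture MDPs, together with a lower bound $\Omega(dH/\Delta)$. For linear MDPs, Zhang, Zheng and Xue (2026) improved these to
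$$O\big((d^2H^3/\Delta+d^6H^5)\log^3(dHK)\big)\qquad\text{and}\qquad\Omega(dH^3\log K/\Delta).$$
They also showed that a class of ellipsoidal optimistic algorithms must pay $d^2H^3/\Delta$. For general algorithms they left a factor $d$ open. This raises the question:

*What is the optimal gap-dependent regret for RL with linear function approximation?*

We show that neither side was tight. Let $L=\log(3dH^2/\Delta)$. For $\Delta\le1$, we obtain expected regret
$$O\Big(\frac{dH^3L}{\Delta}\,(dL+\log K)\Big)$$
in both models. Thus $d^2$ is paid only once, the coefficient of $\log K$ is linear in $d$, and the term $d^6H^5$ disappears. Conversely, every algorithm must pay $d^2H^3/\Delta$. When the initial state may vary, the known $\log K$ lower bound also increases by a factor of up to $\log(H/\Delta)$. Finally, a polynomial-time algorithm for linear MDPs keeps the optimal leading term when it is given a lower bound on $\Delta$. Without one, it still improves on the best known upper bound.

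**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\|y\|_\Lambda=(y^\top\Lambda y)^{1/2}$. The truncation of $a$ to $[0,H]$ is $[a]_{[0,H]}$, and $\sup\emptyset=0$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants. A tilde hides logarithms of $d$, $H$ and $1/\Delta$.

## 2 Related Work

**Logarithmic regret for tabular RL.** Simchowitz and Jamieson (2019) obtained finite-time logarithmic bounds by clipping small bonuses, and Chen et al. (2025) gave sharp variance-aware versions. Dann et al. (2021) charged regret to the first sub-optimal action of an episode, and Zhang, Zheng and Xue (2026) brought this idea to linear MDPs. Our Lemma 6.1 combines it with clipping.

**Linear function approximation.** Papini et al. (2021) proved constant regret under a condition on the features. Zhang et al. (2024) removed that condition, with a high-probability bound $\tilde O(d^3H^5\log(1/\delta)/\Delta)$. Their work and He et al. (2021b) avoid dependence on $K$ through several accuracy levels and selective use of samples, and we borrow both devices. Sets of Bellman-consistent value functions appear in Zanette et al. (2020) and Jin et al. (2021), where optimism is imposed only at the initial state.

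Our polynomial-time variant builds on LSVI-UCB++ (He et al., 2023). It uses the uncertainty-aware weights of Zhou and Gu (2022). As in Zhao et al. (2026), it splits every regression target into a fixed part and a small remainder. For linear mixture MDPs, we know of no improvement on the gap-dependent bound of He et al. (2021a).

**Variance-adaptive confidence sets.** Zhang et al. (2021) and Kim et al. (2022) adapt to unknown variances by intersecting many tests. Waudby-Smith and Ramdas (2024) build confidence sets by betting, and Li and Jun (2025) derive second-order regression bounds from a betting loss. Our test is of this kind. Its bets encode a guess of the variance function, so the inverse-variance weights are needed only in the analysis.

**Lower bounds.** An $\Omega(d^2/\Delta)$ bound for linear contextual bandits appears in *Linear Contextual Bandits with Quasi-Optimism* (2026). We prove the Bernoulli version that we need directly. Our instances also use waiting states, as in Domingues et al. (2021), and geometrically growing features, as in Li et al. (2019).

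## 3 Preliminaries

An episodic MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, deterministic rewards $r_h(s,a)\in[0,1]$ and transition kernels $\mathbb P_h$. For $V:\mathcal S\to\mathbb R$, let $\mathbb P_hV$ and $\mathbb V_hV$ be the conditional mean and variance of $V(s_{h+1})$, viewed as functions of $(s_h,a_h)$. The value functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ are defined as usual and vanish at step $H+1$. We omit routine measurability remarks.

In episode $k$, the initial state $s_1^k$ may depend arbitrarily on the past. The learner follows a policy $\pi_k$ and observes the states, actions and rewards. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$
Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. By the Bellman equations, the expected regret equals $\mathbb E\sum_{k,h}\mathrm{gap}_h(s_h^k,a_h^k)$.

**Assumption 3.1.** There is $\Delta\in(0,H]$ such that every nonzero gap is at least $\Delta$.

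Throughout, $L=\log(3dH^2/\Delta)\ge1$ and $\delta\in(0,1)$.

## 4 Model-free RL

**Assumption 4.1 (linear MDP).** There are known features $\phi(s,a)\in\mathbb R^d$, unknown vectors $\mu_h$ and unknown vector-valued measures $\theta_h$ such that $r_h=\langle\phi,\mu_h\rangle$ and $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle$. Moreover, $\|\phi\|_2\le1$, $\|\mu_h\|_2\le\sqrt d$, and $\|\int V\,d\theta_h\|_2\le\sqrt d$ for all $V:\mathcal S\to[0,1]$.

### 4.1 Algorithm

The algorithm keeps every linear value function that is consistent with the data, and it is optimistic at each state separately. Consistency is judged by a family of gamblers. Each gambler guesses the mean and variance of the residual of a hypothesis and bets accordingly. The hypothesis is rejected once some gambler becomes rich.

**The test.** We state the test in a form that also covers Section 5. Let $\mathcal W$ be a normed space of dimension at most $d$, with unit ball $\mathcal B$. Fix a step $h$. Episode $i$ supplies two linear functionals $x_i,z_i$ on $\mathcal W$ of norm at most $1$, both known before $s_{h+1}^i$ is drawn. It then supplies a residual $\xi_i(u)\in[-1,1]$ for each hypothesis $u$.

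For each integer $\ell\ge1$, put
$$\epsilon_\ell=2^{-\ell},\qquad\eta_\ell=\epsilon_\ell/32,\qquad\iota_\ell=5d\log(3/\eta_\ell)+\log(2^{\ell+2}H/\delta),$$
and fix an $\eta_\ell$-net $\mathcal N_\ell\subseteq\mathcal B$ of size at most $(3/\eta_\ell)^d$. A *gambler of level $\ell$* is a triple $(\hat\omega_1,\hat\omega_2,\hat\omega_3)\in\mathcal N_\ell^3$. Its guesses and its stake in episode $i$ are
$$\hat e_i=x_i(\hat\omega_1),\qquad\hat v_i=\max\{0,\,z_i(\hat\omega_2)-x_i(\hat\omega_3)^2\},\qquad g_i=\frac{\hat e_i}{5(\hat v_i+|\hat e_i|)}\,\mathbf 1\{|\hat e_i|\ge\epsilon_\ell\}.$$
A hypothesis $u$ *survives at $(k,h)$* if, for every $\ell$ and every gambler of level $\ell$,
$$\prod_{i<n}\big(1+g_i\xi_i(u)\big)\le e^{\iota_\ell}\qquad\text{for all }n\le k.\tag{1}$$
Since $|g_i|\le1/5$, only finitely many levels matter at any time.

For linear MDPs, let $\mathcal W=\{\langle\phi,p\rangle:p\in\mathbb R^d\}$ with the supremum norm. Let $\mathcal F_h=\{f\in\mathcal W:0\le f\le H-h+1\}$ and $V_f=\max_af(\cdot,a)$. A hypothesis at step $h$ is a pair $u=(f,f')\in\mathcal F_h\times\mathcal F_{h+1}$. Both $x_i$ and $z_i$ are evaluation at $(s_h^i,a_h^i)$, and
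$$\xi_i(u)=\big(f(s_h^i,a_h^i)-r_h(s_h^i,a_h^i)-V_{f'}(s_{h+1}^i)\big)/H.$$

> **Algorithm 1.** In episode $k$, set $\mathcal F_{H+1}^k=\{0\}$. For $h=H,\dots,1$:
> 1. Let $\mathcal U_h^k$ be the set of pairs in $\mathcal F_h\times\mathcal F_{h+1}^k$ that survive at $(k,h)$.
> 2. Let $\mathcal F_h^k$ be the set of their first components.
> 3. Set $Q_h^k=\sup_{f\in\mathcal F_h^k}f$ and $V_h^k=\max_aQ_h^k(\cdot,a)$.
>
> Follow the greedy policy $\pi_k$ of $Q^k$.

**A polynomial-time variant.** The suprema in Algorithm 1 are over non-convex sets. The variant uses weighted ridge regression instead and takes an extra input $\gamma\in(0,H]$. For a large absolute constant $C_0$, put $L_\gamma=\log(3dH^2/\gamma)$ and
$$\iota=C_0\big(dL_\gamma+\log\tfrac2\delta\big),\qquad\iota'=C_0\big(d^3HL_\gamma^2+\log\tfrac2\delta\big),\qquad\kappa=\frac{\iota'}\iota,\qquad\lambda=\frac{\iota}{dH^2},\qquad\rho=\frac\gamma{6H}.$$
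Step $h$ stores some of its samples, with features $\phi_i$ and weights $w_i$. Summing over the stored samples, define
$$\Lambda_h=\lambda I+\sum_i\frac{\phi_i\phi_i^\top}{w_i},\qquad\hat{\mathbb P}_hU=\phi^\top\Lambda_h^{-1}\sum_i\frac{\phi_iU(s_{h+1}^i)}{w_i},\qquad b_h=80\sqrt\iota\,\|\phi\|_{\Lambda_h^{-1}}.$$
Define $\hat r_h$ in the same way as $\hat{\mathbb P}_hU$, with the observed rewards as targets.

> **Algorithm 2.** Initialize $\overline Q_h=H$ and $\underline Q_h=0$. Write $\overline V_h,\underline V_h$ for their maxima over actions, with $\overline V_{H+1}=\underline V_{H+1}=0$. In episode $k$:
> 1. If $k=1$, or some $\det\Lambda_h$ has more than doubled since the last update, then for $h=H,\dots,1$ update
> $$\overline Q_h\leftarrow\min\big\{\overline Q_h,[\hat r_h+\hat{\mathbb P}_h\overline V_{h+1}+b_h]_{[0,H]}\big\},\qquad\underline Q_h\leftarrow\max\big\{\underline Q_h,[\hat r_h+\hat{\mathbb P}_h\underline V_{h+1}-b_h]_{[0,H]}\big\}.$$
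> 2. Follow the greedy policy of $\overline Q$.
> 3. Store the sample at step $h$ only if $b_h(s_h^k,a_h^k)>\rho$. Its weight is the value at $(s_h^k,a_h^k)$ of
> $$w_h=\max\Big\{\kappa Hb_h,\ \hat{\mathbb P}_h\overline V_{h+1}^2-[\hat{\mathbb P}_h\underline V_{h+1}]_{[0,H]}^2+\kappa H\hat{\mathbb P}_h(\overline V_{h+1}-\underline V_{h+1})+4\kappa Hb_h\Big\}.$$

### 4.2 Regret Analysis

**Theorem 4.2.** Under Assumptions 3.1 and 4.1, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $K$ simultaneously,
$$\mathrm{Regret}(K)\le C\,\frac{dH^3L}{\Delta\wedge1}\Big(dL+\log\frac1\delta\Big).$$

**Remark 4.3.** Regret never exceeds $HK$. Taking $\delta=1/K$ therefore gives
$$\mathbb E[\mathrm{Regret}(K)]=O\Big(\frac{dH^3L}{\Delta\wedge1}(dL+\log K)\Big).$$
For $\Delta\le1$, the coefficient of $\log K$ is smaller than that of He et al. (2021a) by a factor $d^2H^2$, up to logarithms. The leading term of Zhang, Zheng and Xue (2026) has $d^2\log^3(dHK)$ where ours has $dL(dL+\log K)$.

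**Theorem 4.4.** Suppose Assumptions 3.1 and 4.1 hold and $\gamma\le\Delta$. Algorithm 2 runs in time polynomial in $d,H,|\mathcal A|,K,L_\gamma$. With probability at least $1-\delta$, for all $K$,
$$\mathrm{Regret}(K)\le C\,\frac{dH^3L_\gamma}{\Delta\wedge1}\Big(dL_\gamma+\log\frac1\delta\Big)+Cd^4H^4L_\gamma^3.$$

**Remark 4.5.** The input $\gamma$ enters only through its logarithm. If nothing is known about $\Delta$, take $\gamma=\delta=1/K$. The expected regret is then
$$O\big(d^2H^3\log^2(dHK)/\Delta+d^4H^4\log^3(dHK)\big).$$
For $\Delta<1/K$, this follows from the trivial bound $HK$. Both terms improve on the bound of Zhang, Zheng and Xue (2026).

We next give the lower bound. It holds even if the learner knows $\Delta$, $K$ and the rewards. Put $J_0=\lfloor\log_4(H/(32\Delta))\rfloor$.

**Theorem 4.6.** Let $d\ge30$, $H\ge4$ and $0<\Delta\le H/128$. Let $J$ be an integer with $1\le J\le J_0\wedge(d/2)$, and let $K\ge(JdH^3/\Delta^2)^4$. For every learner, there are an MDP satisfying Assumptions 3.1 and 4.1 and a fixed sequence of initial states, taking at most $J$ values, such that
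$$\mathbb E[\mathrm{Regret}(K)]\ge c\,\frac{dH^3}\Delta\,(d+J\log K).$$

The case $J=1$ has a single initial state. For $\Delta\le1$, it already matches Remark 4.3 up to a factor $O(L^2)$.

## 5 Model-based RL

**Assumption 5.1 (linear mixture MDP).** The rewards are known, and $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h\rangle$ for known features and unknown $\theta_h\in\mathbb R^d$. Moreover, $\|\sum_{s'}\phi(s'|s,a)V(s')\|_2\le1$ for all $V:\mathcal S\to[0,1]$ and all $(s,a)$.

### 5.1 Algorithm

Let $\mathcal W$ be the space of signed kernels $M=\langle\phi,\theta\rangle$, with norm
$$\|M\|=\sup_{s,a}\ \sup_{0\le V\le1}|[MV](s,a)|.$$
The hypotheses are the probability kernels in $\mathcal W$. We apply the test (1) with
$$x_i(M)=\frac{[MV_{h+1}^i](s_h^i,a_h^i)}H,\qquad z_i(M)=\frac{[M(V_{h+1}^i)^2](s_h^i,a_h^i)}{H^2},\qquad\xi_i(M)=x_i(M)-\frac{V_{h+1}^i(s_{h+1}^i)}H.$$

> **Algorithm 3.** In episode $k$, set $V_{H+1}^k=0$. For $h=H,\dots,1$, let $\mathcal U_h^k$ be the set of hypotheses that survive at $(k,h)$, and set
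> $$Q_h^k=r_h+\sup_{M\in\mathcal U_h^k}MV_{h+1}^k,\qquad V_h^k=\max_aQ_h^k(\cdot,a).$$
> Follow the greedy policy $\pi_k$ of $Q^k$.

### 5.2 Regret Analysis

**Theorem 5.2.** Under Assumptions 3.1 and 5.1, with probability at least $1-\delta$, Algorithm 3 satisfies, for all $K$,
$$\mathrm{Regret}(K)\le C\,\frac{dH^3L}\Delta\Big(dL+\log\frac1\delta\Big).$$

This bound covers all $\Delta\le H$ and does not depend on $\|\theta_h\|_2$. It converts to an expected bound as in Remark 4.3.

**Theorem 5.3.** Theorem 4.6 also holds with Assumption 5.1 in place of Assumption 4.1, with $\|\theta_h\|_2\le2$, and for every $1\le J\le J_0$.

**Corollary 5.4.** Let $d\ge30$, $H\ge4$ and $\Delta\le\min\{1,H/d,H/128\}$. Let $K\ge(J_0dH^3/\Delta^2)^4$ and $\log K\ge dL$. The minimax expected regret over linear mixture MDPs satisfying Assumption 3.1 is
$$\Theta\Big(\frac{dH^3}\Delta\,\log\frac H\Delta\,\log K\Big).$$
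The same holds for linear MDPs if, in addition, $\Delta\ge He^{-d}$.

*Proof.* Since $H/\Delta\ge\max\{d,H,128\}$, we have $L\le4\log(H/\Delta)$. The largest admissible $J$ is $\Omega(\log(H/\Delta))$. Now compare Theorems 4.2 and 5.2 with Theorems 4.6 and 5.3. ∎

## 6 Proof of the Main Results

This section proves Theorem 4.2. Its lemmas are stated so that they also apply to the other algorithms.

### 6.1 Proof of Theorem 4.2

**Step 1: From regret to normalized widths.** The first lemma bounds the regret of one episode by squared confidence widths divided by variance proxies.

**Lemma 6.1.** Fix a deterministic policy $\pi$ and bounded functions $b_h,w_h:\mathcal S\to[0,\infty)$, with $w_h>0$ wherever $b_h>0$. Put
$$\psi_h=\frac{b_h^2}{w_h}\,\mathbf 1\{b_h>\Delta/(2H)\}.$$
Let $B_h(s),W_h(s),\Psi_h(s)$ be the expected sums of $b_j,w_j,\psi_j$ over steps $j=h,\dots,H$, when $\pi$ starts from $s_h=s$. Suppose that $\alpha,\alpha'\ge0$ and that, for all $h$ and at all states,
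$$V_h^*-V_h^\pi\le B_h,\qquad W_h\le\alpha+\alpha'B_h.$$
Then $V_1^*-V_1^\pi\le4(\alpha/\Delta+\alpha')\Psi_1$ under Assumption 3.1.

**Step 2: Errors of surviving hypotheses.** Fix $h$. For a fixed hypothesis $u$, let $e_i(u)$ and $v_i(u)$ be the mean and variance of $\xi_i(u)$, given everything before $s_{h+1}^i$. We use three properties.

- **(P1)** A deterministic hypothesis $u^*$, the *truth*, has $e_i(u^*)=0$ for all $i$.
- **(P2)** Each $u$ has $\omega_1,\omega_2,\omega_3\in\mathcal B$ with $e_i(u)=x_i(\omega_1)$ and $v_i(u)=z_i(\omega_2)-x_i(\omega_3)^2$ for all $i$.
- **(P3)** For each $\ell$, there is a deterministic set of at most $(3/\eta_\ell)^{2d}$ hypotheses such that every $u$ has some $\tilde u$ in this set with $|\xi_i(u)-\xi_i(\tilde u)|\le2\eta_\ell$ for all $i$ and all outcomes.

For Algorithm 1, take $u^*=(Q_h^*,Q_{h+1}^*)$ and
$$\omega_1=\frac{f-r_h-\mathbb P_hV_{f'}}H,\qquad\omega_2=\frac{\mathbb P_hV_{f'}^2}{H^2},\qquad\omega_3=\frac{\mathbb P_hV_{f'}}H.$$
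Property (P3) follows by taking $\eta_\ell$-nets of $\mathcal F_h/H$ and $\mathcal F_{h+1}/H$ (Lemma C.5).

For Algorithm 3, take $u^*=\mathbb P_h$, $\omega_1=M-\mathbb P_h$ and $\omega_2=\omega_3=\mathbb P_h$, and use an $\eta_\ell$-net of the probability kernels.

The following is the key technical lemma. Its right side does not grow with $k$.

**Lemma 6.2.** With probability at least $1-\delta/2$, the truth survives at every $(k,h)$, and every $u$ that survives at $(k,h)$ satisfies, for all $\ell$,
$$\sum_{i<k}\frac{e_i(u)^2}{v_i(u)+|e_i(u)|}\,\mathbf 1\{|e_i(u)|\ge2\epsilon_\ell\}\le50\iota_\ell.$$

**Step 3: Summing the widths.** Let $e(u;s)$ and $v(u;s)$ be the values that $e_k(u)$ and $v_k(u)$ would take if $s_h^k=s$. Define
$$b_h^k(s)=H\sup_{u\in\mathcal U_h^k}|e(u;s)|,\qquad w_h^k(s)=H^2\sup_{u\in\mathcal U_h^k}v(u;s)+Hb_h^k(s).\tag{2}$$
These functions are determined at the start of episode $k$ and are used only in the analysis. Define $\psi_h^k,B_h^k,W_h^k,\Psi_h^k$ from them as in Lemma 6.1, with $\pi=\pi_k$. Note that $\psi_h^k\le b_h^k/H\le1$.

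**Lemma 6.3.** On the event of Lemma 6.2, for all $h$ and $K$,
$$\sum_{k=1}^K\psi_h^k(s_h^k)\le CdL\big(dL+\log(1/\delta)\big).$$

The conditional mean of $\sum_h\psi_h^k(s_h^k)\in[0,H]$ is $\Psi_1^k(s_1^k)$. So Lemmas 6.2, 6.3 and C.4 show that, with probability at least $1-\delta$, the truth always survives and
$$\sum_{k=1}^K\Psi_1^k(s_1^k)\le CdHL\big(dL+\log(1/\delta)\big)\qquad\text{for all }K.\tag{3}$$

*Proof of Theorem 4.2.* Work on this event. Fix $k$, write $\pi=\pi_k$, and omit the superscript $k$ from $b,w,B,W$. Functions of $(s,a)$ are evaluated at $a=\pi(s,h)$.

Backward induction gives $Q_h^*\in\mathcal F_h^k$, so $V_h^*\le V_h^k$. By (2), every $(f,f')\in\mathcal U_h^k$ satisfies
$$|f-r_h-\mathbb P_hV_{f'}|\le b_h.$$
Since $\pi$ is greedy and $V_{f'}\le V_{h+1}^k$, this gives $V_h^k\le r_h+\mathbb P_hV_{h+1}^k+b_h$. Hence $V_h^k\le V_h^\pi+B_h$, which yields the first condition of Lemma 6.1.

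The same inequality gives $V_f\ge r_h+\mathbb P_hV_{f'}-b_h$. By backward induction, $V_f\ge V_h^\pi-B_h$ for every $f\in\mathcal F_h^k$. As $V_f\le V_h^k$, we conclude that
$$|V_f-V_h^\pi|\le B_h\wedge H\qquad\text{for all }f\in\mathcal F_h^k.$$
Now $H^2v(u;s)=\mathbb V_hV_{f'}$, so
$$w_h\le2\mathbb V_hV_{h+1}^\pi+2H\,\mathbb P_hB_{h+1}+Hb_h.$$
Sum along a trajectory from step $h$ and take expectations. Lemma C.3 bounds the sum of variances by $H^2$, and each $B_{j+1}$ with $j\ge h$ has expectation at most $B_h$. Thus $W_h\le2H^2+3H^2B_h$.

By Lemma 6.1, the regret of episode $k$ is at most $20H^2\Psi_1^k(s_1^k)/(\Delta\wedge1)$. Summing with (3) proves the theorem. ∎

### 6.2 Proof of the Key Technical Lemma

*Proof of Lemma 6.2.* Fix $h$, $\ell$ and a gambler of level $\ell$, and omit the subscript $\ell$. By (P1), the product $\prod_i(1+g_i\xi_i(u^*))$ is a nonnegative martingale. It ever exceeds $e^\iota$ with probability at most $e^{-\iota}$ (Lemma C.1).

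Next fix $\tilde u$ in the set of (P3). Let $\tilde e_i$ and $\tilde m_i$ be the conditional first and second moments of $\tilde\xi_i=\xi_i(\tilde u)$. Since $1/(1+y)\le1-y+2y^2$ for $|y|\le1/5$, the product
$$\prod_i\frac{\exp(g_i\tilde e_i-2g_i^2\tilde m_i)}{1+g_i\tilde\xi_i}$$
is a nonnegative supermartingale. So, except with probability $e^{-\iota}$,
$$\sum_{i<k}(g_i\tilde e_i-2g_i^2\tilde m_i)\le\iota+\sum_{i<k}\log(1+g_i\tilde\xi_i)\qquad\text{for all }k.\tag{4}$$
There are at most $2(3/\eta)^{5d}$ exceptional events for each $(h,\ell)$. Their total probability is at most $\sum_{h,\ell}\delta/(2^{\ell+1}H)=\delta/2$. Suppose that none occurs.

Let $u$ survive at $(k,h)$, and write $e_i,v_i$ for $e_i(u),v_i(u)$. Take $\tilde u$ from (P3), and take a gambler whose three components are within $\eta$ of those in (P2). The function $\log(1+y)$ is $2$-Lipschitz for $|y|\le1/5$, so (1) and (4) give
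$$\sum_{i<k}\big(g_i\tilde e_i-2g_i^2\tilde m_i-4\eta|g_i|\big)\le2\iota.\tag{5}$$
The approximations satisfy $|\hat e_i-e_i|\le\eta$, $|\hat v_i-v_i|\le3\eta$, $|\tilde e_i-\hat e_i|\le3\eta$ and
$$\tilde m_i\le v_i+e_i^2+4\eta\le\hat v_i+|\hat e_i|+8\eta.$$
If $g_i\ne0$, then $\eta\le|\hat e_i|/32$. In that case $\tilde m_i\le\frac54(\hat v_i+|\hat e_i|)$, and so $2g_i^2\tilde m_i\le\frac12|g_i\hat e_i|$. Each summand in (5) is therefore at least
$$\big(1-\tfrac3{32}-\tfrac12-\tfrac4{32}\big)|g_i\hat e_i|\ge\tfrac14|g_i\hat e_i|.$$
It follows that
$$\sum_{i<k}\frac{\hat e_i^2}{\hat v_i+|\hat e_i|}\,\mathbf 1\{|\hat e_i|\ge\epsilon\}\le40\iota.$$
Finally, if $|e_i|\ge2\epsilon=64\eta$, then $|\hat e_i|\ge\frac{63}{64}|e_i|\ge\epsilon$ and $\hat v_i+|\hat e_i|\le\frac{17}{16}(v_i+|e_i|)$. Since $(64/63)^2(17/16)<5/4$, the claim follows. ∎

## 7 Conclusion

For small gaps, the minimax regret of both linear models is $dH^3(d+\log K)/\Delta$, up to logarithms that do not involve $K$. Corollary 5.4 identifies the coefficient of $\log K$ up to a constant. Three questions remain open:

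- the logarithmic factors in the $d^2$ term;
- the optimal rate for linear MDPs with $\Delta>1$;
- whether Theorems 4.2 and 5.2 can be matched in polynomial time, without an additive term or knowledge of the gap.

## Appendix A. Additional Proofs of the Main Results

### A.1 Proof of Theorems 4.6 and 5.3

**The instances.** The states are $\mathsf{wait}_j$ and $\mathsf{play}_j$ for $j\in[J]$, and two absorbing states $\mathsf{good}$ and $\mathsf{bad}$. The reward is $1$ in $\mathsf{good}$ and $0$ elsewhere.

From $\mathsf{wait}_j$, every action leads to $\mathsf{play}_j$ with probability $1/H$ and otherwise stays in $\mathsf{wait}_j$. From $\mathsf{play}_j$ at step $h$, action $a$ leads to $\mathsf{good}$ with probability
$$\tfrac12+\langle c_j(a),\nu_h\rangle,$$
and otherwise to $\mathsf{bad}$. Here $c_j(a)\in\mathbb R^m$ is known, $m\ge2$, $\|c_j(a)\|_2\le1$ and $\|\nu_h\|_2\le1/4$.

Call $h$ *active* if $2\le h\le H/2$, and set $\nu_h=0$ at all other steps. There are at least $H/5$ active steps. Nonzero gaps occur only in the states $\mathsf{play}_j$ at active steps. There, a gap equals $H-h\ge H/2$ times the loss in success probability.

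An episode started in $\mathsf{wait}_j$ is in $\mathsf{play}_j$ at an active step $h$ with probability $(1-1/H)^{h-2}/H\ge1/(2H)$, whatever the learner does. Visit counts are thus binomial. By Chebyshev's inequality, a count with mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$.

*Representation as a linear MDP of dimension $J+3+m$.* Give $\mathsf{wait}_1,\dots,\mathsf{wait}_J,\mathsf{good},\mathsf{bad}$ the first $J+2$ unit vectors as features, with their transition laws as the corresponding measures. On the remaining coordinates, put $\phi(\mathsf{play}_j,a)=(1,c_j(a))/\sqrt2$, with measures
$$\sqrt2\,\Big(\tfrac12(\delta_{\mathsf{good}}+\delta_{\mathsf{bad}}),\ \nu_h(\delta_{\mathsf{good}}-\delta_{\mathsf{bad}})\Big).$$
For $0\le V\le1$, we have $\|\int V\,d\theta_h\|_2^2\le J+4+1/8\le J+3+m$. The reward vector is a unit vector.

*Representation as a linear mixture MDP of dimension $1+m$.* Let $\mathbb P^0$ be the kernel with $\nu=0$. Take $\theta_h=\sqrt2(1,\nu_h)$ and
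$$\phi(\cdot|s,a)=\frac1{\sqrt2}\Big(\mathbb P^0(\cdot|s,a),\ \sum_j\mathbf 1\{s=\mathsf{play}_j\}\,c_j(a)(\delta_{\mathsf{good}}-\delta_{\mathsf{bad}})\Big).$$

Both representations can be padded with zeros. Put $\epsilon=4\Delta/H$. We prove the two terms of the bound separately, which suffices because a maximum is at least an average.

**The term $d^2H^3/\Delta$.** Use only $\mathsf{wait}_1$ and $\mathsf{play}_1$, and take $m=d-4\ge26$. Let $\mathcal A$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-m/8}$ of the cube, so $|\mathcal A|\ge e^{m/8}$.

Put $c_1(a)=a$. At each active step, put $\nu_h=\epsilon a_h^*$, where the $a_h^*$ are independent and uniform on $\mathcal A$. Every action other than $a_h^*$ has gap at least $(H/2)(\epsilon/2)=\Delta$.

Fix an active $h$ and condition on the parameters of the other steps. Write $P_a$ for the law of the interaction when $a_h^*=a$, and let $n=\lfloor m^2/(64\epsilon)^2\rfloor\ge1$. At the $t$-th visit to $\mathsf{play}_1$ at step $h$, let $a_t$ be the action, and let $y_t=\pm1$ indicate success or failure. The loss
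$$\ell_t(\nu)=-\log\big(\tfrac12+y_t\langle a_t,\nu\rangle\big)$$
is convex and $4$-Lipschitz on the ball of radius $\epsilon$. Let $\hat\nu_t$ be the iterates of online gradient descent on these losses (Lemma C.5).

Define a law $Q$ under which visit $t\le n$ succeeds with probability $\frac12+\langle a_t,\hat\nu_t\rangle$, while the learner and the other transitions are unchanged. This law does not depend on $a$. On the history up to the choice of $a_t$,
$$\frac{dP_a}{dQ}=\exp\Big(\sum_{i<t}\big(\ell_i(\hat\nu_i)-\ell_i(\epsilon a)\big)\Big)\le e^{4\epsilon\sqrt n}\le e^{m/16}.$$
The events "visit $t$ occurs and $a_t=a$" are disjoint for different $a$. Hence
$$\frac1{|\mathcal A|}\sum_aP_a(\text{visit }t\text{ occurs and }a_t=a)\le e^{m/16-m/8}\le\frac14.$$

The mean number of visits is at least $K/(2H)\ge\max\{2n,8\}$. So visit $t\le n$ occurs with probability at least $1/2$, and it occurs with a sub-optimal action with probability at least $1/4$. Summing over $t$ and $h$, the average regret is at least
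$$\frac H5\cdot\frac n4\cdot\Delta=\Omega(d^2H^3/\Delta).$$

**The term $JdH^3\log K/\Delta$.** Take $m=d-J-3$ for linear MDPs and $m=d-1$ for linear mixture MDPs. In both cases $m-1\ge d/4$. With $\mathbf e_i$ denoting unit vectors, let $\mathcal A=\{0,\dots,m-1\}$ and
$$c_j(0)=0,\qquad c_j(i)=\tfrac12(4^{j-J}\mathbf e_i-\mathbf e_m)\quad(1\le i<m).$$
The first $J\lfloor K/J\rfloor$ episodes form $J$ consecutive blocks of equal length, and episodes in block $j$ start in $\mathsf{wait}_j$. Any remaining episodes start in $\mathsf{wait}_J$.

The *base* instance has $\nu_h=2\epsilon\mathbf e_m$ at every active step. Action $0$ then succeeds with probability $1/2$, and every other action with probability $1/2-\epsilon$.

For active $h$, $1\le i<m$ and $j\in[J]$, the *alternative* $(h,i,j)$ adds $4^{J-j+1}\epsilon\mathbf e_i$ to $\nu_h$. Then $\|\nu_h\|_2\le2\cdot4^J\epsilon\le1/4$. The only change is that action $i$ in $\mathsf{play}_{j'}$ at step $h$ now succeeds with probability
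$$\tfrac12-\epsilon+2\epsilon\,4^{j'-j}.$$
This is at most $1/2-\epsilon/2$ for $j'<j$ and at least $1/2+\epsilon$ for $j'\ge j$. So all the instances satisfy Assumption 3.1.

Let $R$ be the largest expected regret over these instances. If $R>\Delta\sqrt K$, we are done, because
$$\sqrt K\ge\tfrac14K^{1/4}\log K\ge JdH^3\log K/(4\Delta^2).$$
Assume therefore that $R\le\Delta\sqrt K$.

Let $T_{h,j}$ count the visits to $\mathsf{play}_j$ at step $h$ during block $j$. Its mean is $\mu\ge K/(4HJ)$. Let $N_{h,i,j}$ count those visits that use action $i$, and let $E=\{N_{h,i,j}\ge T_{h,j}/2\}$. Write $P_0$ and $P_1$ for the laws of the first $j$ blocks under the base instance and the alternative $(h,i,j)$.

Suppose $T_{h,j}\ge\mu/2$. Then $E$ under $P_0$, and $E^c$ under $P_1$, each force at least $\mu/4$ actions of gap at least $2\Delta$. By Markov's inequality,
$$P_0(E)+P_1(E^c)\le\frac{4R/\Delta+8}\mu\le\frac{48HJ}{\sqrt K}.$$
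The Bretagnolle–Huber inequality (Lemma C.5) now gives
$$\mathrm{KL}(P_0\|P_1)\ge\log\frac{\sqrt K}{96HJ}\ge\frac14\log K.$$
On the other hand, $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$ for $q\in[1/4,3/4]$. The chain rule thus yields
$$\mathrm{KL}(P_0\|P_1)\le22\epsilon^2\sum_{j'\le j}16^{j'-j}\,\mathbb E_0N_{h,i,j'}.$$
Summing over $j$ gives $\sum_j\mathbb E_0N_{h,i,j}\ge J\log K/(96\epsilon^2)$. In the base instance, each of these actions has gap at least $2\Delta$. Summing over $h$ and $i$,
$$R\ge2\Delta\cdot\frac H5\cdot\frac d4\cdot\frac{J\log K}{96\epsilon^2}=\Omega\Big(\frac{JdH^3\log K}\Delta\Big).\qquad∎$$

### A.2 Proof of Theorem 5.2

Work on the event of (3), so that $\mathbb P_h\in\mathcal U_h^k$. Backward induction gives $V_h^*\le V_h^k\le H-h+1$. At the greedy action,
$$\mathbb P_hV_{h+1}^k\le V_h^k\le r_h+\mathbb P_hV_{h+1}^k+b_h^k.$$
The right inequality implies $V_h^*-V_h^{\pi_k}\le B_h^k$. The left one allows Lemma C.3 to be applied to $V^k$. Since $w_h^k=\mathbb V_hV_{h+1}^k+Hb_h^k$, we obtain $W_h^k\le H^2+HB_h^k$.

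By Lemma 6.1 and $\Delta\le H$, the regret of episode $k$ is at most $8H^2\Psi_1^k(s_1^k)/\Delta$. Summing with (3) completes the proof. ∎

### A.3 Proof of Theorem 4.4

**Deterministic bounds.** Fix $h$ and a time. For a stored sample $i$, let $b_i$ and $\Lambda_i$ be its bonus and the matrix just before it was stored. Put
$$m=\sum_i\frac1{w_i},\qquad\Phi=\sum_i\frac{b_i^2}{w_i},\qquad A=\frac{12800\,dH^2}{\rho^2}.$$
We have $b_i\le80\sqrt dH$ and $w_i\ge Hb_i$, so $\|\phi_i\|_{\Lambda_i^{-1}}^2/w_i\le1$. Lemma C.2 gives
$$\rho^2m\le\Phi\le12800\,\iota\log(\det\Lambda_h/\lambda^d)\le12800\,\iota d\log(1+mH^2/\iota).$$
Thus $y=mH^2/\iota$ satisfies $y\le A\log(1+y)\le A\sqrt y$, and so $y\le A^2$. Consequently, at all times,
$$m\le A^2\iota/H^2,\qquad m/\lambda\le dA^2,\qquad\Phi=O(\iota dL_\gamma).\tag{6}$$
The total number of updates is at most $N=1+\lceil dH\log_2(1+A^2)\rceil=O(dHL_\gamma)$.

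Each $\overline V_h$ therefore has the form
$$\max_a\min_{j\le N}\big[\phi^\top p_j+\|\Gamma_j\phi\|_2\big]_{[0,H]},\qquad\|p_j\|_2\le2dHA^2,\quad\|\Gamma_j\|_F\le80dH.$$
Each $\underline V_h$ has the same form with $\max_j$ and a minus sign. These functions are evaluated in time $O(|\mathcal A|Nd^2)$, which proves the claim about running time.

Let $\mathcal V$ be the class of all functions of these two forms, and put $\zeta=A^{-3}$. The functions are $1$-Lipschitz in each $p_j$ and $\Gamma_j$. Hence $\mathcal V$ has a $\zeta$-net in the supremum norm of log-size $O(Nd^2L_\gamma)=O(d^3HL_\gamma^2)$. None of $A,N,\zeta$ depends on $C_0$.

**Concentration.** Let $G$ range over the maps $y\mapsto y$ and $y\mapsto y^2/(2H)$. Both are $1$-Lipschitz from $[0,H]$ to $[0,H]$. We consider pairs $(U,\tau)$ of two types:
$$\big(G(V_{h+1}^*),\,1\big)\qquad\text{and}\qquad\big(G(V)-G(V_{h+1}^*),\,\kappa\big)\quad\text{with }V\in\mathcal V.$$
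Put $\varepsilon_i(U)=U(s_{h+1}^i)-[\mathbb P_hU](s_h^i,a_h^i)$, so that $|\varepsilon_i(U)|\le2H$.

*Claim.* With probability at least $1-\delta/2$, the following holds at all times, for all $h$ and all such pairs. If $[\mathbb V_hU](s_h^i,a_h^i)\le w_i/\tau$ for every stored $i$, then
$$\Big\|\sum_i\phi_i\varepsilon_i(U)/w_i\Big\|_{\Lambda_h^{-1}}\le19\sqrt\iota.\tag{7}$$

To prove the claim, let $\tilde U$ range over the $\zeta$-nets of the two types. Let $\tilde y$ range over a $\zeta\lambda^{-1/2}$-net of the Euclidean ball of radius $\lambda^{-1/2}$. With $t=\tau\sqrt\iota$, define
$$X_i=t\,\frac{\tilde y^\top\phi_i\,\varepsilon_i(\tilde U)}{w_i}\,\mathbf 1\{2Ht|\tilde y^\top\phi_i|\le w_i\}$$
for stored samples, and $X_i=0$ for the others. The decision to store and the weight are fixed before $s_{h+1}^i$ is drawn. So the $X_i$ are martingale differences bounded by $1$.

Since $e^x\le1+x+x^2$ on $[-1,1]$, Lemma C.1 gives
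$$\sum_iX_i\le\sum_i\mathbb E[X_i^2\mid\text{past}]+\tau\iota$$
at all times, except with probability $e^{-\tau\iota}$. Here $\tau\iota$ equals $\iota$ for the first type and $\iota'$ for the second. For $C_0$ large, the union of these exceptional events has probability at most $\delta/2$.

Now take $U$ as in the claim and $y$ with $\|y\|_{\Lambda_h}\le1$. Let $\tilde U,\tilde y$ be nearest net points. By (6), $\|y-\tilde y\|_{\Lambda_h}\le\zeta\sqrt{1+dA^2}\le1$, so $\|\tilde y\|_{\Lambda_h}\le2$. Then
$$|\tilde y^\top\phi_i|\le2\|\phi_i\|_{\Lambda_i^{-1}}=b_i/(40\sqrt\iota).$$
As $w_i\ge\kappa Hb_i$, all the indicators equal one. Also $\zeta^2\le H\rho\le w_i/\tau$, so the variance of $\tilde U$ is at most $4w_i/\tau$. It follows that $\sum_i\mathbb E[X_i^2\mid\text{past}]\le16\tau\iota$, and therefore
$$\sum_i\tilde y^\top\phi_i\,\varepsilon_i(\tilde U)/w_i\le17\sqrt\iota.$$
By Cauchy–Schwarz and (6), replacing $\tilde U$ by $U$ costs at most $4\zeta\sqrt m\le\sqrt\iota$. Replacing $\tilde y$ by $y$ costs at most $2H\sqrt m\,\zeta\sqrt{1+dA^2}\le\sqrt\iota$. Taking the supremum over $y$ proves (7).

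**Validity of the estimates.** Work on the event of the claim, and put $D_h=\mathbb P_h(\overline V_{h+1}-\underline V_{h+1})$. We show by induction on episodes, and backward on $h$ within an episode, that $\underline Q_h\le Q_h^*\le\overline Q_h$ and
$$\mathbb V_hV_{h+1}^*+\kappa HD_h+\kappa Hb_h\ \le\ w_h\ \le\ \mathbb V_hV_{h+1}^*+3\kappa HD_h+7\kappa Hb_h.\tag{8}$$

Let $V$ be the current $\overline V_{h+1}$ or $\underline V_{h+1}$. The updates are monotone, so $V$ and $V_{h+1}^*$ both lie between the lower and upper estimates of every earlier episode. At each stored sample, (8) for its episode therefore gives
$$\mathbb V_hG(V_{h+1}^*)\le w_i,\qquad\mathbb V_h\big(G(V)-G(V_{h+1}^*)\big)\le w_i/\kappa.$$
So (7) applies to both parts of $G(V)$. The ridge bias is at most $\sqrt\lambda H\sqrt d\,\|\phi\|_{\Lambda_h^{-1}}=\sqrt\iota\,\|\phi\|_{\Lambda_h^{-1}}$, and for the rewards this is the only error. Since $19+19+1\le40$,
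$$|(\hat{\mathbb P}_h-\mathbb P_h)G(V)|\le b_h/2,\qquad|\hat r_h-r_h|\le b_h/2.\tag{9}$$
An update thus preserves $\underline Q_h\le Q_h^*\le\overline Q_h$.

By (9), replacing $\hat{\mathbb P}_h$ with $\mathbb P_h$ in the second entry of the maximum defining $w_h$ changes it by at most $3\kappa Hb_h$. Moreover,
$$\mathbb V_hV_{h+1}^*\le\mathbb P_h\overline V_{h+1}^2-(\mathbb P_h\underline V_{h+1})^2\le\mathbb V_hV_{h+1}^*+2HD_h.$$
These two facts give (8) and complete the induction.

**Regret.** By Lemma C.2, the bonus at the last update is at most $\sqrt2$ times the current one. Hence (9) gives
$$\overline Q_h\le r_h+\mathbb P_h\overline V_{h+1}+3b_h,\qquad\underline Q_h\ge r_h+\mathbb P_h\underline V_{h+1}-3b_h.$$
Apply Lemma 6.1 to the current policy $\pi$ and the functions $3b_h$ and $w_h$. Backward induction yields
$$V_h^\pi-B_h\le\underline V_h\le V_h^*\le\overline V_h\le V_h^\pi+B_h.$$
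In particular, $D_h\le2\mathbb P_hB_{h+1}$. Using (8) and Lemma C.3 for $V^*$, we get $W_h\le H^2+9\kappa H^2B_h$. The regret of the episode is therefore at most $4(H^2/\Delta+9\kappa H^2)\Psi_1$.

Here $\psi_h\le720\sqrt d$. If $\psi_h>0$ at a visited state, then $b_h>\Delta/(6H)\ge\rho$, so the sample is stored. By (6) and Lemma C.4, $\sum_k\Psi_1^k(s_1^k)=O(dHL_\gamma\iota)$ for all $K$, except with a further probability $\delta/2$. Since $\kappa\iota=\iota'$, the regret is $O\big(dH^3L_\gamma(\iota/\Delta+\iota')\big)$, which is the stated bound. ∎

## Appendix B. Proof of Lemmas in Section 6

### B.1 Proof of Lemma 6.1

Put $\sigma=\alpha/\Delta+\alpha'$. We prove $V_h^*-V_h^\pi\le4\sigma\Psi_h$ by backward induction on $h$. Both sides vanish at $H+1$. Fix a state $s$.

If $\pi(s,h)$ has zero gap, then at $s$,
$$V_h^*-V_h^\pi=\mathbb P_h(V_{h+1}^*-V_{h+1}^\pi)\le4\sigma\,\mathbb P_h\Psi_{h+1}\le4\sigma\Psi_h.$$

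Otherwise $B_h\ge V_h^*-V_h^\pi\ge\Delta$ at $s$, and so $W_h\le\sigma B_h$. Widths of size at most $\Delta/(2H)$ contribute at most $\Delta/2\le B_h/2$ to $B_h$. By Cauchy–Schwarz,
$$\frac{B_h}2\le\mathbb E\Big[\sum_{j\ge h}b_j\mathbf 1\{b_j>\Delta/(2H)\}\,\Big|\,s_h=s\Big]\le\sqrt{W_h\Psi_h}\le\sqrt{\sigma B_h\Psi_h}.$$
Hence $V_h^*-V_h^\pi\le B_h\le4\sigma\Psi_h$. ∎

### B.2 Proof of Lemma 6.3

Fix $h$ and $K$. Put $\bar b_k=b_h^k(s_h^k)/H$, $\bar w_k=w_h^k(s_h^k)/H^2$ and $\rho=\Delta/(2H^2)$. Let
$$S=\{k\le K:\bar b_k>\rho\},\qquad\Phi=\sum_{k\in S}\frac{\bar b_k^2}{\bar w_k},\qquad m=\sum_{k\in S}\frac1{\bar w_k}\le\frac\Phi{\rho^2}.$$
The sum to be bounded is $\Phi$. Choose $\ell$ so that $\epsilon=\epsilon_\ell$ satisfies
$$\rho^2/(32d^{3/2})<\epsilon\le\rho^2/(16d^{3/2}).$$
Then $\ell=O(L)$ and $\iota_\ell=O(dL+\log(1/\delta))$.

In both algorithms, the sets $\mathcal U_h^k$ decrease in $k$. So every $u\in\mathcal U_h^k$ satisfies $v_i(u)+|e_i(u)|\le\bar w_i$ for all $i<k$. Apply Lemma 6.2, and bound the terms with $|e_i(u)|<2\epsilon$ separately. This gives
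$$\sum_{i\in S,\,i<k}\frac{e_i(u)^2}{\bar w_i}\le\beta:=50\iota_\ell+4\epsilon^2m.$$

In an Auerbach basis (Lemma C.5), elements of $\mathcal B$ and the functionals $x_i$ are vectors in $[-1,1]^d$. Define
$$\Lambda_k=\frac\beta dI+\sum_{i\in S,\,i<k}\frac{x_ix_i^\top}{\bar w_i}.$$
For $u\in\mathcal U_h^k$, the vector $\omega_1$ of (P2) satisfies $\|\omega_1\|_{\Lambda_k}^2\le2\beta$. Thus $\bar b_k^2\le2\beta\|x_k\|_{\Lambda_k^{-1}}^2$. Also $\bar b_k^2/\bar w_k\le1\le2\beta$. By Lemma C.2,
$$\Phi\le2\beta\sum_{k\in S}\min\Big\{1,\frac{\|x_k\|_{\Lambda_k^{-1}}^2}{\bar w_k}\Big\}\le4d\beta\log\Big(1+\frac{dm}\beta\Big)\le4d\beta G,$$
where $G=\log(1+d/(4\epsilon^2))=O(L)$. The inequality $\log(1+y^2)\le y$ for $y\ge0$ gives $G\le\sqrt d/(2\epsilon)$. Hence
$$\Phi\le200dG\iota_\ell+16dG\epsilon^2m\le200dG\iota_\ell+8d^{3/2}\epsilon\,\Phi/\rho^2\le200dG\iota_\ell+\Phi/2.$$
So $\Phi\le400dG\iota_\ell$, as required. ∎

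## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Ville's inequality).** A nonnegative supermartingale that starts at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

**Lemma C.2 (Abbasi-Yadkori et al., 2011, Lemmas 10–12).** Let $\Lambda_n=\lambda I+\sum_{i<n}y_iy_i^\top$, with $y_i\in\mathbb R^d$ and $\lambda>0$. Then
$$\sum_{i<n}\min\{1,\|y_i\|_{\Lambda_i^{-1}}^2\}\le2\log\frac{\det\Lambda_n}{\lambda^d}\le2d\log\Big(1+\frac{\sum_{i<n}\|y_i\|_2^2}{d\lambda}\Big).$$
If $\Lambda\succeq\Lambda'\succ0$, then $\|y\|_{\Lambda'^{-1}}^2\le\|y\|_{\Lambda^{-1}}^2\det\Lambda/\det\Lambda'$.

**Lemma C.3.** Suppose $0\le U_j\le H$ and $U_j(s)\ge[\mathbb P_jU_{j+1}](s,\pi(s,j))$ for all $j$ and $s$. Under $\pi$, from any state and step $h$, the expectation of $\sum_{j\ge h}\mathbb V_jU_{j+1}$ is at most $H^2$. In particular, this holds for $U=V^\pi$ and for $U=V^*$.

*Proof.* We have
$$\mathbb V_jU_{j+1}=\mathbb P_j(H-U_{j+1})^2-(H-\mathbb P_jU_{j+1})^2\le\mathbb P_j(H-U_{j+1})^2-(H-U_j)^2.$$
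The right side telescopes in expectation. ∎

**Lemma C.4.** Let $Z_k\in[0,M]$ be adapted, with conditional means $\bar Z_k$. With probability at least $1-\delta/2$, for all $K$,
$$\sum_{k\le K}\bar Z_k\le2\sum_{k\le K}Z_k+2M\log(2/\delta).$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_k(\bar Z_k/2-Z_k)/M)$ is a supermartingale. Apply Lemma C.1. ∎

**Lemma C.5 (standard facts).**

1. *Nets.* In a normed space of dimension at most $d$, every subset of the unit ball contains an $\eta$-net of size at most $(3/\eta)^d$, for $0<\eta\le1$.
2. *Auerbach's lemma.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
3. *Bretagnolle–Huber inequality* (Lattimore and Szepesvári, 2020, Theorem 14.2). For every event $E$, $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$.
4. *Online gradient descent* (Zinkevich, 2003). Let $\ell_1,\dots,\ell_n$ be convex on the Euclidean ball of radius $\epsilon$, with gradients of norm at most $4$. Projected gradient descent from $0$, with step size $\epsilon/(4\sqrt n)$, satisfies $\sum_{i\le t}(\ell_i(\hat\nu_i)-\ell_i(\nu))\le4\epsilon\sqrt n$ for all $t\le n$ and all $\nu$ in the ball.
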